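# The Communication Cost of Convex Federated Learning with Power-Law Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching methods for federated learning (FL) over wireless multiple access channels (MACs) exploit the fact that sorted gradient coordinates often decay like $i^{-p}$. We ask how many channel uses an entire training run needs under this hypothesis. We consider convex losses, a Euclidean ball of models, arbitrary data heterogeneity, a Gaussian uplink, a noiseless downlink and unrestricted computation. For $1/2<p\le 3/2$ and large dimension, we determine the cost up to logarithms, in both the accuracy $\varepsilon$ and the number of devices. In this range, training costs no more than estimating a single average gradient to accuracy $\varepsilon$. This fails for every $p>3/2$: with a fixed number $M\ge2$ of devices, every protocol needs order $\varepsilon^{-4/(2p+1)}$ channel uses in large dimension. We attain this bound up to logarithms when each device has a fixed, private ordering of its coordinates. For such losses the optimal exponent of $1/\varepsilon$ is therefore $\max\{2/(2p-1),\,4/(2p+1)\}$ for all $p>1/2$.

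## 1 Introduction

Federated learning over a wireless channel must cope with scarce bandwidth, channel noise and devices whose data disagree. Gattani, Zhang and Dasarathy (2024) address the three together with Federated Proximal Sketching (FPS). Their method combines local proximal steps with count sketches that are added over the air. Its analysis assumes that sorted gradient coordinates follow a power law with exponent $p>1$, which they support with measurements on real datasets.

That analysis controls the size of one message and gives an error bound with a nonvanishing floor. It leaves open the question behind the method: **how much total communication is needed to reach accuracy $\varepsilon$ when gradients follow a power law?**

One gradient can be described to accuracy $\varepsilon$ by about $\varepsilon^{-2/(2p-1)}$ coordinates. A training run visits many gradients, so one might expect to multiply this number by the number of rounds. For convex losses, we show that the multiplication can be avoided, up to logarithms, exactly when $p\le3/2$.

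Our main contributions are the following. Logarithmic factors are omitted, and the lower bounds assume that the dimension is large enough.

- **Training for the price of one sketch.** For $1/2<p\le3/2$ and $M$ devices, the optimal number of channel uses is
$$S_p(\varepsilon,M)=\varepsilon^{-\frac{2}{2p-1}}\,\min\{M,\varepsilon^{-2}\}^{\frac{\max\{2p-2,\,0\}}{2p-1}}.\tag{1}$$
The large coordinates may differ between devices and may move as the model changes.

- **A threshold at $p=3/2$.** For $p>3/2$ and fixed $M\ge2$, every interactive protocol needs order $\varepsilon^{-4/(2p+1)}$ channel uses, even for smooth losses. This is polynomially more than the cost of one gradient.

- **The optimal cost beyond the threshold.** We attain that exponent when each device has a fixed ordering of its coordinates. The protocol runs a cutting-plane method on the leading coordinates and a proximal method on the rest, and it pays the sum of their costs.

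For fixed $M\ge2$ and fixed orderings, the exponents of $1/\varepsilon$ are as follows.

| Decay | One gradient | Training by standard methods | Optimal training |
|---|---|---|---|
| $1<p\le3/2$ | $2/(2p-1)$ | $2$ (sampled gradients) | $2/(2p-1)$ |
| $p>3/2$ | $2/(2p-1)$ | $4/(2p-1)$ (truncation and cutting planes) | $4/(2p+1)$ |

FPS is analyzed for nonconvex losses and stochastic gradients. Our results concern convex losses that each device knows exactly.

## 2 Related Work

**Communication Efficient Federated Learning.** Ivkin et al. (2019) and Rothchild et al. (2020) compress gradients with count sketches. Cai et al. (2022) use power-law gradients in zeroth-order optimization. Unbiased quantization and sampling (Alistarh et al., 2017; Acharya et al., 2019) lead to a total cost of about $\varepsilon^{-2}$ when gradients have bounded $\ell_1$ norm. Our protocol for $p\le1$ is a direct use of these tools.

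The communication complexity of convex optimization was introduced by Tsitsiklis and Luo (1987); see also Vempala et al. (2020) and Ghadiri et al. (2024). Arjevani and Shamir (2015) bound rounds for structured algorithms. Basu et al. (2025) and Kerger (2026) prove quadratic or nearly quadratic bounds in oracle models. These bounds do not cover unrestricted protocols at the accuracy we need, so we prove our own. Reducing from an eigenvalue problem follows Braverman et al. (2020). Approximating an acceptance probability by a low-degree polynomial follows Razborov (2003).

**Federated Learning over Wireless Channels.** Computing sums over a MAC with linear codes goes back to Nazer and Gastpar (2007). Jha et al. (2021) give nearly matching bounds for stochastic convex optimization over a Gaussian channel. Their gradients are arbitrary, and their costs grow polynomially with the dimension.

**Statistical Heterogeneity and Proximal Methods.** FedProx (Li et al., 2020) and FPS use a proximal term to limit local drift. We use primal-dual proximal steps, which need no dissimilarity bound. Our first protocol builds on Chambolle and Pock (2011). It borrows sampling from differences from Carmon et al. (2019), and anchors averaged in the mirror space from Alacaoglu and Malitsky (2022).

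Our second protocol obtains cuts from proximal steps, as in Eckstein and Svaiter (2009). Its output is formed from an accuracy certificate (Nemirovski et al., 2010). Rodomanov and Nesterov (2023) earlier combined the ellipsoid and subgradient methods.

## 3 Preliminaries

### 3.1 Federated Learning over Wireless MACs

Device $m\in\{1,\dots,M\}$ holds a convex function $f_m:\mathbb R^d\to\mathbb R$. The word *gradient* means any subgradient. The server wants to minimize $f=\frac1M\sum_m f_m$ over the Euclidean unit ball $\mathcal W$. We fix a minimizer $w^*$.

In channel use $t$, device $m$ sends $X_{m,t}\in[-1,1]$ and the server receives
$$Y_t=\sum_m X_{m,t}+\zeta_t,$$
where the $\zeta_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$ is fixed. Between uses, the server may broadcast without noise. Computation is unrestricted, and private and shared randomness are allowed.

A protocol is *$\varepsilon$-accurate* on a class of losses if its output $\hat w\in\mathcal W$ satisfies $\mathbb E f(\hat w)-f(w^*)\le\varepsilon$ on every instance in the class.

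Throughout, $0<\varepsilon\le1/4$ and $L=\log(edM/\varepsilon)$. Constants $c,C$ may depend on $p$ and $\sigma$, and also on $M$ when $M$ is declared fixed. The symbols $\tilde O$ and $\tilde\Theta$ hide factors $CL^C$.

### 3.2 Linear Sketches

**Lemma 1.** *Suppose the devices hold vectors $v_m\in\mathbb Z^d$, with entries bounded by $b\ge1$ and with $s$ nonzero entries in total. For $\delta\le1/2$, the server can recover $\sum_m v_m$ with probability $1-\delta$ in $C(s+1)\log^2(dMb/\delta)$ channel uses. It need not know $s$ in advance.*

Let $\mathcal R_\delta$ round each coordinate, independently and without bias, to an adjacent multiple of $\delta$. Then
$$\mathbb E\|\mathcal R_\delta(v)-v\|^2\le\delta\|v\|_1,\qquad \mathbb E\|\mathcal R_\delta(v)\|_0\le\|v\|_1/\delta.\tag{2}$$

All integers sent below are polynomially bounded in $dM/\varepsilon$. By Lemma 1, it suffices to count sketches and their nonzero entries, and decoding failures contribute $O(\varepsilon)$ to the error.

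It also suffices to bound the *expected* cost of reaching expected error $O(\varepsilon)$. Indeed, run $\lceil\log_2(1/\varepsilon)\rceil$ independent copies, each stopped at four times the cost bound. Each finishes with error $O(\varepsilon)$ with probability at least $1/2$. Select the best output by summing the values $f_m(\hat w)-f_m(0)$ to precision $\varepsilon$. The losses below are $1$-Lipschitz, so the expected error remains $O(\varepsilon)$.

### 3.3 Gradient Compressibility

Fix $p>1/2$. Write $g_I$ for the restriction of $g$ to a set $I$, and $|g|_{(i)}$ for its $i$-th largest absolute entry.

**Assumption 1 (Power law).** *For every $m$, every gradient $g$ of $f_m$ at any point of $\mathbb R^d$, and every integer $s\ge0$, some set $I$ of at most $s$ coordinates satisfies $\|g_{I^c}\|\le(s+1)^{1/2-p}$.*

**Assumption 2 (Fixed ordering).** *Each device has an ordering of the coordinates such that Assumption 1 always holds with $I$ equal to its first $s$ coordinates. The orderings are private and may differ between devices.*

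Up to a constant factor, Assumption 1 says that $|g|_{(i)}\le i^{-p}$. That inequality gives the tail bound by summation. Conversely, taking $s=0$ and $s=\lfloor i/2\rfloor$ gives
$$\|g\|\le1,\qquad |g|_{(i)}\le(i/2)^{-p}.\tag{3}$$
Thus the power law of Gattani et al., imposed on bounded local gradients, implies Assumption 1 after rescaling. Assumption 2 holds, for example, for logistic regression when the sorted mean absolute feature values on each device are at most $c\,i^{-p}$.

Let $N_1(\varepsilon)$ and $N_2(\varepsilon)$ be the least numbers of channel uses of an $\varepsilon$-accurate protocol under Assumptions 1 and 2, respectively. Clearly $N_2\le N_1$.

Convexity limits how far the large coordinates can move. Let $K_m$ be the closure of the set of all gradients of $f_m$.

**Lemma 2.** *Let $p>1$ and let Assumption 1 hold. For every $m$ and every integer $s\ge1$, there is a set $I_{m,s}$ of fewer than $s$ coordinates such that*
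$$\|g_{I_{m,s}^c}\|_1\le Cs^{1-p}\log(2s)\qquad\text{for all }g\in K_m.$$

## 4 Multiscale Proximal Sketching

### 4.1 Anchored Sketches for $1<p\le3/2$

Each device keeps an anchor vector and sends a sparse, unbiased sketch of the difference between its current gradient and the anchor. Less important coordinates of the anchor are refreshed less often. A proximal term keeps the difference small.

Set $T=\lceil L^4/\varepsilon\rceil$, and let $k\ge1$ be the least power of two with $\sqrt M k^{p-1/2}\ge T$. The *scales* are $s=1,2,4,\dots,k$. Device $m$ puts coordinate $i$ in the block $\mathcal B_{m,s}$ if $s$ is the largest scale with $i\notin I_{m,s}$. Since $I_{m,1}$ is empty, the blocks partition the coordinates. For $s<k$ we have $\mathcal B_{m,s}\subseteq I_{m,2s}$, so $|\mathcal B_{m,s}|<2s$.

With $q=1+1/L$, define
$$\psi_{m,s}(y)=\tfrac12e^2L\,s^{2p-2}\|y_{\mathcal B_{m,s}}\|_q^2,$$
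and let $V_{m,s}$ be its Bregman divergence. The refresh periods and resolutions are
$$E_s=\lceil\sqrt M s^{p-1/2}\rceil\ \ (s<k),\qquad E_k=T,\qquad \delta_s=\frac{Ms^{p-1}}{\sqrt{TE_s}}.$$
Write $f_m^*$ for the convex conjugate, and $\check a$ for $a$ rounded to the nearest multiples of $1/(dkT)$.

**Algorithm 1.** Start with $w^0=w^{-1}=0$ and $y_m^0=a_m=0$. For $t=1,\dots,T$:

1. Device $m$ computes
$$y_m^t=\arg\min_y\Big\{f_m^*(y)-\langle y,2w^{t-1}-w^{t-2}\rangle+\sum_s\Big[2V_{m,s}(y,y_m^{t-1})+\frac{V_{m,s}(y,a_m)}{E_s}\Big]\Big\}.$$
2. For each scale $s$, the devices send $\mathcal R_{\delta_s}\big((y_m^t-\check a_m)_{\mathcal B_{m,s}}\big)$ using Lemma 1. The server adds these sums to $\sum_m\check a_m$ and divides by $M$, obtaining $\hat y^t$.
3. The server sets $w^t=\operatorname{proj}_{\mathcal W}(w^{t-1}-\hat y^t/2)$.
4. For each $s<k$ such that $E_s$ divides $t$, device $m$ resets $a_m$ on $\mathcal B_{m,s}$. The new value makes $\nabla\psi_{m,s}(a_m)$ equal to the average of $\nabla\psi_{m,s}$ over its last $E_s$ iterates. The devices send the changes in $\check a_m$.

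Output $\bar w=\frac1T\sum_t w^t$.

### 4.2 Sketched Cutting Planes for $p>3/2$

Let $M$ be fixed and let Assumption 2 hold. The server now searches jointly for the model and the devices' dual variables. It represents each dual variable by coefficients in a basis that the device never transmits.

Set $h=\lceil\varepsilon^{-2/(2p+1)}\rceil$. Each device announces its first $h$ coordinates, and $H$ denotes their union. For $j=h,2h,4h,\dots$, let $\mathcal B_{m,j}$ contain the coordinates outside $H$ whose rank on device $m$ lies in $(j,2j]$. At most $J=\lceil\log_2(2d)\rceil$ of these blocks are nonempty.

Let $D_m$ be diagonal, with value $\varepsilon h^2/j$ on $\mathcal B_{m,j}$ and zero on $H$. Write $\|x\|_m^2=\langle x,D_mx\rangle$. Since $j^{1/2-p}\le\varepsilon h^2/j$ for $j\ge h$, every gradient $g$ of $f_m$ satisfies
$$g_{H^c}=D_m\omega\quad\text{for some }\omega\text{ with }\|\omega\|^2\le J.\tag{4}$$

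Put
$$r=M\operatorname{dist}(\cdot,\mathcal W),\quad \mu=2M\varepsilon h,\quad \rho^2=\frac1{hL^2},\quad \Lambda=hL^4,\quad T=\lceil3\Lambda\rceil.$$
Let $\gamma=\mathcal N(0,\rho^2I)$ on $\mathbb R^d\times(\mathbb R^T)^M$. Let $\mathcal Z$ consist of the points $(w,c_1,\dots,c_M)$ with $\|w\|\le1$ and all $\|c_m\|^2\le J$.

**Algorithm 2.** Start with $P_1$ equal to the whole space and $\hat\omega_m=0$. For $t=1,2,\dots$, while $\gamma(P_t)\ge e^{-\Lambda}$:

1. Let $z^t=(w,c_1,\dots,c_M)$ be the mean of $\gamma$ conditioned on $P_t$. Device $m$ forms $\omega_m=\sum_{i<t}c_m(i)e_{m,i}$, using the vectors from Step 4.
2. Suppose $\omega_m$ differs on $\mathcal B_{m,j}$ by more than $\sqrt j/h$ in norm from its value at that block's last refresh (initially zero). The device then refreshes the block: it sets $\hat\omega_m$ there to $\omega_m$ rounded to multiples of $1/h$, and sends the result.
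3. Subject to $x_H=w_H$, the server and then the devices compute
$$x_0=\arg\min_x\Big\{r(x)+\sum_m\langle D_m\hat\omega_m,x\rangle+\frac\mu2\|x-w\|^2\Big\},$$
$$x_m=\arg\min_x\Big\{f_m(x)-\langle D_m\hat\omega_m,x\rangle+\frac12\|x-x_0\|_m^2\Big\}.$$
Let $g_0\in\partial r(x_0)$ and $g_m\in\partial f_m(x_m)$ satisfy the optimality conditions. Put
$$g=g_0+\sum_mg_m,\quad \xi_0=w-x_0,\quad \xi_m=x_0-x_m,\quad Q=\mu\|\xi_0\|^2+\sum_m\|\xi_m\|_m^2.$$
4. Device $m$ obtains $e_{m,t}$ by orthonormalizing $D_m\xi_m$ against its earlier vectors. If nothing remains, it sets $e_{m,t}=0$. Let $b_m\in\mathbb R^T$ list the numbers $\langle D_m\xi_m,e_{m,i}\rangle$ for $i\le t$, padded with zeros.
5. By summing rounded scalars, all parties agree on $\beta_t\in[Q+\varepsilon,Q+2\varepsilon]$. Define $a^t=\beta_t^{-1}(-g,b_1,\dots,b_M)$.
6. The server forms an estimate $\hat a^t$. The entries on $H$ and the entries $b_m/\beta_t$ are sent with total Euclidean error at most $L^{-2}$, keeping zeros exact. Outside $H$ we have $g=\mu\xi_0+\sum_mD_m\xi_m$, and for this part device $m$ sends $\mathcal R_{L^{-2}}(D_m\xi_m/\beta_t)$.
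7. Set $P_{t+1}=\{z\in P_t:\langle\hat a^t,z-z^t\rangle>0\}$.

Finally, the server chooses a probability vector $\lambda$ that minimizes $\max_{z\in\mathcal Z}\sum_t\lambda_t\langle\hat a^t,z-z^t\rangle$. It averages the points $x_0$ with weights proportional to $\lambda_t/\beta_t$ and outputs the projection onto $\mathcal W$.

## 5 Convergence Analysis and Lower Bounds

**Theorem 1.** *Let $1/2<p\le3/2$ and $M\ge1$, and let $S_p$ be as in (1). In every dimension,*
$$N_1(\varepsilon)=\tilde O\big(S_p(\varepsilon,M)\big).$$
*If $d\ge S_p(\varepsilon,M)$, then*
$$N_1(\varepsilon)\ge N_2(\varepsilon)\ge\frac{c\,S_p(\varepsilon,M)}{\log(1+M^2/\sigma^2)}.$$
*The lower bound holds even for linear losses.*

**Theorem 2.** *Let $p>3/2$ and fix $M\ge2$. In every dimension,*
$$N_2(\varepsilon)=\tilde O\big(\varepsilon^{-4/(2p+1)}\big).$$
*If $\varepsilon$ is sufficiently small and $d\ge\varepsilon^{-2/(2p+1)}$, then*
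$$N_1(\varepsilon)\ge N_2(\varepsilon)\ge c\,\varepsilon^{-4/(2p+1)}.$$
*The lower bound holds even for losses with $1$-Lipschitz gradients.*

**Corollary 1.** *For $p>3/2$ and fixed $M\ge2$, we have $N_1(\varepsilon)=\tilde O(\varepsilon^{-\min\{1,\,2/p\}})$.*

**Remarks.**

- For fixed $M\ge2$, small $\varepsilon$ and large enough $d$, the theorems give
$$N_2(\varepsilon)=\tilde\Theta\Big(\varepsilon^{-\max\left\{\frac2{2p-1},\,\frac4{2p+1}\right\}}\Big)\qquad\text{for every }p>\tfrac12.$$
- A linear loss can be minimized from an estimate of its gradient. The lower bound in Theorem 1 therefore also applies to estimating one average gradient. This is the sense in which training costs one sketch.
- There is no error floor and no heterogeneity parameter. The dimension enters the upper bounds only through logarithms.
- Our protocols use the downlink only to repeat what the server has decoded. The lower bounds allow unlimited downlink communication.
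- For $p>3/2$ without a fixed ordering, our bounds do not match. The exponent lies between $4/(2p+1)$ and $\min\{1,2/p\}$. The location of the threshold at $3/2$ does not depend on this gap.

## 6 Conclusion

For convex FL with power-law gradients, training costs as little as one average gradient, up to logarithms, exactly when $p\le3/2$. Beyond this threshold, the optimal exponent is $4/(2p+1)$ for a fixed number of devices with fixed orderings.

For $p>3/2$, the exact exponent with moving orderings and the sharp dependence on $M$ remain open. We have counted communication only. In particular, Algorithm 2 uses exact centroids, and we make no claim about its running time.

# Appendix

Appendix A proves Lemmas 1 and 2, and Appendix B proves Theorem 1. Appendix C proves the upper bound in Theorem 2 and Corollary 1. Appendix D proves the lower bound in Theorem 2.

## A Proofs of the Preliminary Lemmas

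### A.1 Proof of Lemma 1

Suppose each device holds one bit. Repeating the bits $C\log(1/\delta')$ times, averaging and rounding recovers their sum with probability $1-\delta'$. Nonnegative integers can therefore be summed one binary digit at a time.

The devices first sum their support sizes, and the server broadcasts $s\le Md$. Choose a prime $P$ with $\max\{d,2Mb\}<P\le2\max\{d,2Mb\}$. The devices sum the residues $\sum_i i^lv_m(i)\bmod P$ for $0\le l<2s$.

Any set of at most $2s$ columns of this Vandermonde matrix is independent modulo $P$. The residues thus determine the $s$-sparse vector $\sum_mv_m$ modulo $P$, and hence over the integers. A union bound over the transmitted digits completes the proof. ∎

### A.2 Proof of Lemma 2

We drop the index $m$. The set of gradients lies between $\operatorname{dom}f^*$ and its relative interior (Rockafellar, 1970, Section 23). Hence $K$ is the closure of $\operatorname{dom}f^*$ and is convex. Its elements satisfy (3).

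Consider $v=\sum_lc_lg^l$ with $g^l\in K$ and $\sum_l|c_l|=1$. By convexity, $v=\theta g-(1-\theta)g'$ for some $g,g'\in K$ and $\theta\in[0,1]$. Therefore
$$|v|_{(i)}\le\theta|g|_{(\lceil i/2\rceil)}+(1-\theta)|g'|_{(\lceil i/2\rceil)}\le(i/4)^{-p}.\tag{5}$$

Put $\lambda=2\cdot8^ps^{1-p}$ and start with $I=\emptyset$. As long as possible, choose $g^l\in K$ and a nonempty set $J_l\subseteq I^c$ with $|g^l_i|\ge\lambda/|J_l|$ for all $i\in J_l$, and add $J_l$ to $I$.

Suppose $n=|I|\ge s$ at some stage. Let $v=\sum_l\pm(|J_l|/n)g^l$ with independent uniform signs. For $i\in J_l$, whatever the other signs are, at least one choice of the $l$-th sign gives $|v_i|\ge\lambda/n$. Some choice of all the signs therefore gives at least $n/2$ such coordinates. By (5), $\lambda/n\le(n/8)^{-p}$. This gives $\lambda\le8^ps^{1-p}$, a contradiction.

So the process ends with $|I|<s$. For any $g\in K$, the $i$-th largest entry outside $I$ is then at most $\min\{\lambda/i,(i/2)^{-p}\}$. Sum the first bound over $i\le s$ and the second over $i>s$. ∎

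## B Proof of Theorem 1

### B.1 Upper Bound for $p\le1$

Let $k=\lceil\varepsilon^{-2/(2p-1)}\rceil$ and $T=\lceil\varepsilon^{-2}\rceil$. In each round, a uniformly chosen device takes the $k$ largest entries $g'$ of its gradient $g$. Then $\|g-g'\|\le\varepsilon$, and (3) gives $\|g'\|_1\le b:=Ck^{1-p}\log(2k)$.

The device sends $\mathcal R_{1/b}(g')$. By (2), this vector has second moment at most $2$ and at most $b^2$ nonzero entries in expectation. Projected stochastic gradient descent with step $T^{-1/2}$ and averaging has expected error $O(T^{-1/2})+2\varepsilon$. Its cost is $\tilde O(Tb^2)=\tilde O(k)$.

### B.2 Upper Bound for $1<p\le3/2$

Write $|y|_{m,s}=s^{p-1}\|y_{\mathcal B_{m,s}}\|_1$, so that $\sum_s|y|_{m,s}^2\ge\|y\|^2$. For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994). Our choice of $q$ gives $\|y\|_1\le e\|y\|_q$. Together with Lemma 2, this yields
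$$V_{m,s}(y,y')\ge\tfrac12|y-y'|_{m,s}^2,\qquad \sum_sV_{m,s}(y,0)\le CL^4\ \text{ for }y\in K_m.\tag{6}$$

Let $a_m^t$ be the anchor used in round $t$, and define
$$\Gamma=\frac1M\sum_{m,s,t}\frac{\mathbb E|y_m^t-a_m^t|_{m,s}^2}{2E_s}.$$
This is finite. Indeed, $y_m^t\in K_m$, and on each block the $q$-norm of an anchor is at most the largest $q$-norm of the iterates that define it.

**Device steps.** For $y\in\operatorname{dom}f_m^*$, the optimality condition in Step 1 gives
$$\begin{aligned}
&f_m^*(y_m^t)-f_m^*(y)+\langle y-y_m^t,2w^{t-1}-w^{t-2}\rangle\\
&\quad\le2\sum_s\big[V_{m,s}(y,y_m^{t-1})-V_{m,s}(y,y_m^t)-V_{m,s}(y_m^t,y_m^{t-1})\big]\\
&\qquad+\sum_sE_s^{-1}\big[V_{m,s}(y,a_m^t)-V_{m,s}(y,y_m^t)-V_{m,s}(y_m^t,a_m^t)\big].
\end{aligned}$$
The divergence $V_{m,s}(y,y')$ is convex as a function of $\nabla\psi_{m,s}(y')$. Its average over the iterates of a full period is therefore at least its value at the next anchor. So the terms involving $y$ telescope in both sums. A final partial period contributes at most the divergence from its own anchor.

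Write $\Delta$ for the difference between consecutive iterates. Summation by parts gives
$$\begin{aligned}
\sum_t\langle y-y_m^t,\Delta w^t-\Delta w^{t-1}\rangle
&=\langle y-y_m^T,\Delta w^T\rangle+\sum_t\langle\Delta y_m^t,\Delta w^{t-1}\rangle\\
&\le4+\sum_t\big(\|\Delta y_m^t\|^2+\tfrac14\|\Delta w^t\|^2\big).
\end{aligned}$$
Adding the two inequalities and using (6), we obtain
$$\sum_t\big[f_m^*(y_m^t)-f_m^*(y)+\langle y-y_m^t,w^t\rangle\big]+\sum_{s,t}\frac{|y_m^t-a_m^t|_{m,s}^2}{2E_s}\le CL^4+\frac14\sum_t\|\Delta w^t\|^2.\tag{7}$$
This holds for all $y$ on every realization.

**Server steps.** Let $\bar y^t=\frac1M\sum_my_m^t$ and $\eta^t=\hat y^t-\bar y^t$. The projection step gives
$$\langle\hat y^t,w^t-w^*\rangle\le\|w^{t-1}-w^*\|^2-\|w^t-w^*\|^2-\|\Delta w^t\|^2.$$
Unbiasedness gives $\mathbb E\langle\eta^t,w^{t-1}-w^*\rangle=0$. Bounding $|\langle\eta^t,\Delta w^t\rangle|$ by Young's inequality, we get
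$$\mathbb E\sum_t\langle\bar y^t,w^t-w^*\rangle\le1+\frac12\sum_t\mathbb E\big(\|\eta^t\|^2-\|\Delta w^t\|^2\big).\tag{8}$$

In (7), take $y\in\partial f_m(\bar w)$. Then $\langle y,\bar w\rangle-f_m^*(y)=f_m(\bar w)$, while $\langle y_m^t,w^*\rangle-f_m^*(y_m^t)\le f_m(w^*)$. Average over $m$, take expectations and add (8):
$$T\,\mathbb E[f(\bar w)-f(w^*)]+\Gamma\le CL^4+\frac12\sum_t\mathbb E\|\eta^t\|^2.\tag{9}$$

**Rounding error.** We have $|a_m^t-\check a_m^t|_{m,s}\le1/T$. By Cauchy–Schwarz,
$$u_s:=\frac1M\sum_{m,t}\mathbb E|y_m^t-\check a_m^t|_{m,s}\le C\sqrt{TE_s(\Gamma+1)}.$$
The roundings are independent and there are $O(L)$ scales, so (2) gives
$$\sum_t\mathbb E\|\eta^t\|^2\le\sum_s\frac{\delta_ss^{1-p}u_s}{M}\le CL\sqrt{\Gamma+1}.$$
Substituting into (9) yields $\Gamma\le CL^4$. The expected error is then at most $CL^4/T\le C\varepsilon$.

**Cost.** By (2), the expected number of nonzero entries sent in Step 2 at scale $s$ is at most
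$$Ms^{1-p}u_s/\delta_s\le CL^2\,TE_ss^{2-2p}.$$
If $k=1$, then $T^2\le M$, no anchor is refreshed, and the cost is $\tilde O(T^2)$.

Suppose $k>1$. For $s<k$, the condition $p\le3/2$ gives
$$TE_ss^{2-2p}\le2T\sqrt M\,s^{3/2-p}\le2T\sqrt M\,k^{3/2-p}\le2Mk.$$
The refreshes at this scale send at most $2sMT/E_s\le2Mk$ entries. At scale $k$, we have $T^2k^{2-2p}\le Mk$. The number of sketches is $O(TL)$, and $T\le Mk$. Finally, the minimality of $k$ gives $M<T^2$ and $k<2(T^2/M)^{1/(2p-1)}$.

In both cases the cost is
$$\tilde O\Big(\min\{M,T^2\}^{\frac{2p-2}{2p-1}}\,T^{\frac2{2p-1}}\Big)=\tilde O\big(S_p(\varepsilon,M)\big).$$

### B.3 Lower Bound

Let $l=1$ if $p\le1$, and $l=\min\{M,\lfloor1/(16\varepsilon^2)\rfloor\}$ otherwise. Put $k=\lfloor(16l\varepsilon^2)^{-1/(2p-1)}\rfloor$ and $n=lk$. Then $cS_p\le n\le S_p\le d$.

Draw $\chi$ uniformly from $\{\pm1\}^n$ and split it into $l$ blocks of length $k$. Assign each block to a separate group of $\lfloor M/l\rfloor$ devices. These devices receive the linear loss whose gradient is $k^{-p}\chi$ on that block and zero elsewhere. Any remaining devices receive zero. Assumption 2 holds.

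The gradient of $f$ is a positive multiple of $\chi$, with norm at least $k^{1/2-p}/(2\sqrt l)\ge2\varepsilon$. Accuracy $\varepsilon$ therefore forces $\mathbb E\langle-\chi,\hat w\rangle\ge\sqrt n/2$.

For fixed $w\in\mathcal W$, we have $\mathbb Ee^{-\lambda\langle\chi,w\rangle}\le e^{\lambda^2/2}$. The variational formula for relative entropy, with $\lambda=\sqrt n/2$, gives $I(\chi;\hat w)\ge n/8$.

Given the past, each channel use conveys at most $\frac12\log(1+M^2/\sigma^2)$ nats. The chain rule gives the stated bound. ∎

## C Upper Bounds for $p>3/2$

We may assume that $\varepsilon$ is small, so that $L$ exceeds any required constant. We use two standard facts.

- A closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$ (Lovász and Vempala, 2007).
- Under $\mathcal N(v,\rho^2I)$ conditioned on a convex set, every unit linear functional has variance at most $\rho^2$ (Brascamp and Lieb, 1976).

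The first fact gives $\gamma(P_{t+1})\le(1-1/e)\gamma(P_t)$. So Algorithm 2 runs for at most $T$ rounds.

The second fact applies to every exponential tilt of $\gamma(\cdot\mid P_t)$. Unit linear functionals under this law are thus sub-Gaussian with parameter $\rho$. The variational formula for relative entropy then gives, for executed rounds $t<t'$,
$$\|z^{t'}-z^t\|^2\le2\rho^2\log\frac{\gamma(P_t)}{\gamma(P_{t'})}.\tag{10}$$
Along any increasing sequence of rounds, these squared distances sum to at most $2\rho^2\Lambda=2L^2$. In particular, $\|z^t\|^2\le2L^2$.

### C.1 The Cut from One Round

For any vectors $\omega'_1,\dots,\omega'_M$, define
$$G_t(\omega')=r(x_0)+\sum_m\big[f_m(x_m)+\langle D_m\omega_m',\xi_m\rangle\big]-Mf(w^*).$$
Let $z'=(w^*,c_1',\dots,c_M')$, where $c'_m(i)=\langle\omega'_m,e_{m,i}\rangle$ and unused basis vectors are zero. If all $\|\omega'_m\|^2\le J$, then $z'\in\mathcal Z$.

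**Lemma 3.** $G_t(\omega')\le\beta_t\big(\langle a^t,z'-z^t\rangle-\tfrac12\big)+(4MJ+1)\varepsilon.$

**Proof.** The vectors $\xi_0$ and $\xi_m$ vanish on $H$. Outside $H$, optimality gives
$$g_0=\mu\xi_0-\sum_mD_m\hat\omega_m,\qquad g_m=D_m(\hat\omega_m+\xi_m).$$
By convexity and $r(w^*)=0$,
$$G_t(\omega')\le\langle g,w-w^*\rangle-\langle g,\xi_0\rangle+\sum_m\langle D_m\xi_m,\omega_m'-\hat\omega_m-\xi_m\rangle.$$
Since $\|D_m\|\le\varepsilon h$ and $\mu=2M\varepsilon h$, Young's inequality gives
$$-\langle g,\xi_0\rangle\le-\frac\mu2\|\xi_0\|^2+\frac14\sum_m\|\xi_m\|_m^2.$$
Step 2 keeps $\omega_m-\hat\omega_m$ of norm at most $2\sqrt j/h$ on block $j$. Hence $\|\omega_m-\hat\omega_m\|_m^2\le4J\varepsilon$, and
$$\langle D_m\xi_m,\omega_m-\hat\omega_m\rangle\le\tfrac14\|\xi_m\|_m^2+4J\varepsilon.$$
Combining these bounds,
$$G_t(\omega')\le\langle g,w-w^*\rangle+\sum_m\langle D_m\xi_m,\omega_m'-\omega_m\rangle-\frac Q2+4MJ\varepsilon.$$

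No earlier cut involves the coordinates $c_m(i)$ with $i\ge t$, so these coordinates of $z^t$ vanish. The inner products above therefore sum to $\beta_t\langle a^t,z'-z^t\rangle$. Finally, $Q\ge\beta_t-2\varepsilon$. ∎

### C.2 Accuracy of the Transmitted Cuts

We have $\beta_t^2\ge4\varepsilon Q$, together with
$$\|\mu\xi_0\|^2\le2M\varepsilon hQ,\qquad \|D_m\xi_m\|^2\le\varepsilon hQ,\qquad \|D_m\xi_m\|_1\le h\sqrt{\varepsilon JQ}.$$
The last bound uses $|\mathcal B_{m,j}|\le j$ and Cauchy–Schwarz. So the part of $a^t$ outside $H$ has norm $O(\sqrt h)$, and $\|D_m\xi_m/\beta_t\|_1\le hL$. The part of $a^t$ on $H$ has norm at most $2M/\varepsilon$.

Condition on everything before the random rounding in Step 6, and let $\eta$ be one device's rounding error. Its coordinates are independent, centered and bounded by $L^{-2}$. Since $\|w^*-w\|\le2L$, Hoeffding's inequality gives
$$\Pr\big(|\langle\eta,w^*-w\rangle|>1/(8M)\big)\le2e^{-cL^2}.$$
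By (2), $L^4\|\eta\|^2$ is a sum of independent $[0,1]$ variables with total mean at most $hL^3$. Chernoff's bound gives $\Pr(\|\eta\|^2>h)\le2^{-hL^4}$.

The deterministic rounding changes $\langle a^t,z'-z^t\rangle$ by $O(1/L)$, uniformly over $z'\in\mathcal Z$. By a union bound, the following hold in all rounds with probability at least $1-\varepsilon$:

- **(a)** The vector $\hat a^t$ has norm at most $C/\varepsilon$ on $H$ and at most $C\sqrt h$ elsewhere.
- **(b)** We have $|\langle\hat a^t-a^t,z'-z^t\rangle|\le1/4$ for every $z'\in\mathcal Z$ whose first component is $w^*$.

**Lemma 4.** *If (a) holds, the chosen weights satisfy $\sum_t\lambda_t\langle\hat a^t,z-z^t\rangle\le1/4$ for all $z\in\mathcal Z$.*

**Proof.** By the minimax theorem, it suffices to rule out a point $z\in\mathcal Z$ with $\langle\hat a^t,z-z^t\rangle>1/4$ for all $t$.

Given such a point, let $\nu$ be the Gaussian centered at $z$ with independent coordinates, of standard deviation $\varepsilon\rho$ on $H$ and $\rho$ elsewhere. By (a), each functional $\hat a^t$ has variance $O(L^{-2})$ under $\nu$. The final set $P$ therefore has $\nu(P)\ge1-Te^{-cL^2}\ge1/2$.

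Since $\gamma(P)<e^{-\Lambda}$, data processing gives $\mathrm{KL}(\nu\|\gamma)\ge\Lambda/2-\log2$. On the other hand,
$$\mathrm{KL}(\nu\|\gamma)\le\frac{\|z\|^2}{2\rho^2}+|H|\log\frac1\varepsilon=O(hL^3).$$
This contradicts $\Lambda=hL^4$. ∎

### C.3 Proof of the Upper Bound in Theorem 2

**Error.** Assume (a) and (b). Let bars denote averages over rounds, with weights proportional to $\lambda_t/\beta_t$. Choose $\omega'_m$ by applying (4) to a gradient of $f_m$ at $\bar x_0$. Since $\bar\xi_m=\bar x_0-\bar x_m$ vanishes on $H$,
$$f_m(\bar x_0)\le f_m(\bar x_m)+\langle D_m\omega_m',\bar\xi_m\rangle.$$
Lemma 4 and (b) give $\sum_t\lambda_t\langle a^t,z'-z^t\rangle\le1/2$. By Jensen's inequality and Lemma 3,
$$r(\bar x_0)+Mf(\bar x_0)-Mf(w^*)\le(4MJ+1)\varepsilon.$$
As $f$ is $1$-Lipschitz, the projected output satisfies $Mf(\hat w)\le r(\bar x_0)+Mf(\bar x_0)$. The expected error is thus $O(L\varepsilon)$.

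**Cost.** By (10), block $j$ of a device is refreshed at most $2L^2h^2/j$ times, with at most $j$ entries each time. Step 2 therefore costs $\tilde O(h^2)$ in total. By (2), Steps 5 and 6 send $O(|H|+T+hL^3)$ entries per round in expectation. There are $\tilde O(h)$ rounds, so the total cost is $\tilde O(h^2)$. Replacing $\varepsilon$ by $\varepsilon/(CL)$ completes the proof. ∎

### C.4 Proof of Corollary 1

Assumption 1 with $p>3/2$ implies Assumption 1 with $p=3/2$. Theorem 1 then gives $\tilde O(1/\varepsilon)$.

For $p>2$, let device $m$ order its coordinates by first appearance in $I_{m,1},I_{m,2},I_{m,4},\dots$, with all other coordinates last. Its first $s$ coordinates contain $I_{m,s'}$ for a power of two $s'$ with $(s+1)/4\le s'\le s+1$. By Lemma 2, the remaining part of any gradient has norm at most $CL(s+1)^{1-p}$.

Thus $f_m/(CL)$ satisfies Assumption 2 with exponent $p-1/2$. Theorem 2 gives $\tilde O(\varepsilon^{-2/p})$. ∎

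## D Proof of the Lower Bound in Theorem 2

Devices 1 and 2 receive unitary matrices $A,B\in U(n)$, and the other devices receive no input. Put $W=BA$. Unadorned expectations over $A$ and $B$ refer to independent Haar measures.

Let $\mathbb P_\theta$ be the law of $(A,B)$ with density
$$\frac{|\det(I-e^{-i\theta}W)|^2}{n+1}$$
with respect to these measures. It integrates to one because
$$\det(I-e^{-i\theta}W)=\sum_{j=0}^n(-e^{-i\theta})^j\operatorname{tr}(\wedge^jW)\tag{11}$$
and the characters of the exterior powers are orthonormal.

We first show that short protocols cannot distinguish $\mathbb P_0$ from $\mathbb P_{2\pi/n}$. We then show that an accurate training protocol can. Throughout, $n$ is sufficiently large.

### D.1 A Bound on Matrix Coefficients

We use concentration on $U(n)$ (Meckes, 2019, Chapter 5). If $F$ is $\ell$-Lipschitz for the geodesic distance induced by the Frobenius norm, then
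$$\Pr(F\ge\mathbb EF+t)\le e^{-cnt^2/\ell^2}$$
for an absolute constant $c>0$.

**Lemma 5.** *Let $0<\kappa<1/2$. Let $\Pi$ be an irreducible subrepresentation of the exterior algebra of $\mathbb C^n\oplus\overline{\mathbb C^n}$, with dimension $d_\Pi$. Every measurable $a:U(n)\to[0,e^K]$ satisfies*
$$\|\mathbb E[a(A)\Pi(A)]\|_F\le\frac{2e^{3\kappa n}}{\sqrt{d_\Pi}}\,\mathbb Ea+2^ne^{K-c\kappa^4n^2}.$$

**Proof.** Let $\mathcal E_j$ be the complex span of all products of at most $j$ operators $d\Pi(\Xi)$, with $\Xi$ skew-Hermitian. The space $\mathcal E_0$ consists of the scalars. These spaces are invariant under conjugation by $\Pi$, and by irreducibility they exhaust all operators.

Each $d\Pi(\Xi)$ is the restriction of a quadratic expression in the $4n$ creation and annihilation operators of the exterior algebra. The anticommutation relations therefore give
$$\dim\mathcal E_j\le\sum_{i\le2j}\binom{4n}{i},\qquad \sum_j\kappa^{2j}\dim\mathcal E_j\le\frac{(1+\kappa)^{4n}}{1-\kappa^2}\le2e^{4\kappa n}.\tag{12}$$

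Let $\mathsf P_j$ be the orthogonal projection onto $\mathcal E_j\ominus\mathcal E_{j-1}$, where $\mathcal E_{-1}=0$. Put $\mathsf G=\sum_j\kappa^j\mathsf P_j$. Fix an operator $X$ with $\|X\|_F=1$, and define
$$\Phi(A)=\|\mathsf G(\Pi(A)X)\|_F.$$
The component $j=0$ shows that $|\operatorname{tr}(\Pi(A)X)|\le\sqrt{d_\Pi}\,\Phi(A)$.

*Second moment.* Let $(S_\alpha)$ be an orthonormal basis of the range of $\mathsf P_j$. By conjugation invariance and Schur's lemma, $\sum_\alpha S_\alpha^*S_\alpha=(\operatorname{rank}\mathsf P_j/d_\Pi)I$. Schur orthogonality then gives
$$\mathbb E\|\mathsf P_j(\Pi(A)X)\|_F^2=\frac1{d_\Pi}\sum_\alpha\|XS_\alpha^*\|_F^2=\frac{\operatorname{rank}\mathsf P_j}{d_\Pi^2}.$$
By (12), $\mathbb E\Phi^2\le2e^{4\kappa n}/d_\Pi^2$.

*Lipschitz constant.* Let $\mathsf M$ be left multiplication by $d\Pi(\Xi)$. Its norm is at most the trace norm of $\Xi$, hence at most $\sqrt n\|\Xi\|_F$. It is skew-adjoint and maps $\mathcal E_j$ into $\mathcal E_{j+1}$, so it is block tridiagonal with respect to the $\mathsf P_j$.

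Conjugation by $\mathsf G$ multiplies the three block diagonals by $\kappa$, $1$ and $1/\kappa$. Thus $\|\mathsf G\mathsf M\mathsf G^{-1}\|\le3\sqrt n\|\Xi\|_F/\kappa$. Differentiating along $e^{t\Xi}A$ shows that $\log\Phi$ is $(3\sqrt n/\kappa)$-Lipschitz.

*Conclusion.* Apply Jensen's inequality, and then concentration with $t=\kappa n$. Outside an event of probability $e^{-c\kappa^4n^2}$,
$$|\operatorname{tr}(\Pi(A)X)|\le2e^{3\kappa n}/\sqrt{d_\Pi}.$$
On that event the trace is at most $\sqrt{d_\Pi}\le2^n$ in absolute value. Multiply by $a$, integrate, and take the supremum over $X$. ∎

### D.2 Short Protocols Cannot Distinguish the Two Laws

**Lemma 6.** *There is $c>0$ such that every protocol with $N\le cn^2$ channel uses and output $\varphi\in[0,1]$ satisfies*
$$|\mathbb E_{2\pi/n}\varphi-\mathbb E_0\varphi|<1/2000.$$

**Proof.** *Product structure.* Split the channel noise into two independent parts of variance $\sigma^2/2$. Reveal separately $X_{1,t}$ plus the first part and $X_{2,t}$ plus the second. Let $\tau$ consist of these values and all random coins of the protocol. It determines the output.

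Let $\mathbb Q$ be the law of $\tau$ when the revealed values are pure noise. On input $(A,B)$, the density of $\tau$ with respect to $\mathbb Q$ factors as $a(\tau,A)\,b(\tau,B)$, where each factor is a product of Gaussian likelihood ratios. Under the true law, each ratio has conditional mean at most $e^{2/\sigma^2}$. Hence $a$ and $b$ each have mean at most $e^{2N/\sigma^2}$.

Put $K=2N/\sigma^2+n$. Obtain $a'$ and $b'$ by replacing values above $e^K$ with zero, and set
$$u(A,B)=\int\varphi(\tau)\,a'(\tau,A)\,b'(\tau,B)\,d\mathbb Q(\tau)\in[0,1].$$
By Markov's inequality, $u(A,B)$ is within $2e^{-n}$ of the expected output on every input.

Now apply Lemma 5 to $a'$ and to $b'$. Since $\int(\mathbb Ea')(\mathbb Eb')\,d\mathbb Q\le1$, we get
$$|\mathbb E[u\operatorname{tr}\Pi(W)]|\le\int\|\mathbb E[a'\Pi]\|_F\,\|\mathbb E[b'\Pi]\|_F\,d\mathbb Q\le\frac{4e^{6\kappa n}}{d_\Pi}+e^{2K+Cn-c\kappa^4n^2}.\tag{13}$$

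*Intermediate frequencies.* Let $\eta=10^{-5}$, $k=\lceil\eta n\rceil$ and $\kappa=\eta/12$. The function $F(\theta)=\mathbb E_\theta u$ is a trigonometric polynomial of degree at most $n$, with values in $[0,1]$.

By (11), its coefficient of $e^{-il\theta}$ involves the representations $\wedge^j\otimes\overline{\wedge^{j'}}$ with $j-j'=l$. By Pieri's rule (Fulton and Harris, 1991), each is a sum of at most $n+1$ irreducibles. Their highest weights have $n_+$ entries equal to $1$, $n_0$ equal to $0$ and $n_-$ equal to $-1$, where $n_+-n_-=l$.

Suppose $k\le|l|\le n-2k$. Then the largest of $n_+,n_0,n_-$ lies in $[n/3,n-k]$. Every permutation of a highest weight is a weight, so
$$d_\Pi\ge\frac{n!}{n_+!\,n_0!\,n_-!}\ge\binom nk\ge2^k.$$
We have $6\kappa<\eta\log2$. If $N\le cn^2$ with $c$ small enough, (13) therefore makes all these Fourier coefficients exponentially small in $n$.

*Remaining frequencies.* Discard those coefficients and reduce the other frequencies modulo $n$. This gives a trigonometric polynomial $\tilde F$ of degree at most $2k$ that equals $F+o(1)$ on the grid $(2\pi/n)\mathbb Z$.

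Bernstein's inequality states that $\|\tilde F'\|_\infty\le2k\|\tilde F\|_\infty$. Every point is within $\pi/n$ of the grid, so
$$\|\tilde F\|_\infty\le1+o(1)+\frac{2\pi k}{n}\|\tilde F\|_\infty.$$
Thus $\|\tilde F\|_\infty\le2$. A second use of Bernstein's inequality gives $|F(2\pi/n)-F(0)|\le8\pi\eta+o(1)$, and $8\pi\eta<1/2000$. ∎

### D.3 A Statistic That Distinguishes Them

Define
$$Z=n\Big[\big(I+n^2(W-I)^*(W-I)\big)^{-1}\Big]_{11}.$$

**Lemma 7.** *For every $\theta$, we have $\mathbb E_\theta Z^2\le4$. For large $n$, we have $\mathbb E_{2\pi/n}Z-\mathbb E_0Z>0.183$.*

**Proof.** Let $\alpha_1,\dots,\alpha_n$ be the eigenangles of $W$, and put $\phi(\alpha)=(1+n^2|1-e^{i\alpha}|^2)^{-1}$. The law of $W$ is conjugation invariant. Hence $Z=\sum_jn\,t_j\phi(\alpha_j)$, where $(t_j)$ is uniform on the simplex and independent of the angles. In particular, $n\mathbb Et_j=1$ and $n^2\mathbb Et_it_j\le2$.

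By Weyl's integration formula, the angles under $\mathbb P_\theta$ are distributed as the other $n$ angles of a Haar matrix in $U(n+1)$ conditioned to have an angle at $\theta$. The Haar angles in $U(n+1)$ form a determinantal process with kernel
$$\mathcal K(x)=\frac{\sin((n+1)x/2)}{2\pi\sin(x/2)}$$
(Meckes, 2019, Chapter 3). Under $\mathbb P_\theta$, the one-point intensity is therefore $\mathcal K(0)-\mathcal K(\alpha-\theta)^2/\mathcal K(0)$. By Hadamard's inequality, the two-point intensity is at most $\mathcal K(0)^2$.

The function $\phi$ is a multiple of a Poisson kernel. Its Fourier coefficients are
$$\hat\phi(l)=\frac{r_n^{|l|}}{\sqrt{1+4n^2}},\qquad r_n=1-\frac1n+O(n^{-2}).$$
Thus $\mathcal K(0)\int\phi=(n+1)\hat\phi(0)\le1$. Since $\phi\le1$, we get $\mathbb E_\theta(\sum_j\phi(\alpha_j))^2\le2$, and hence $\mathbb E_\theta Z^2\le4$.

Expanding the Fejér kernel $\mathcal K^2/\mathcal K(0)$ gives
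$$\mathbb E_{2\pi/n}Z-\mathbb E_0Z=\sum_{|l|\le n}\Big(1-\frac{|l|}{n+1}\Big)\hat\phi(l)\Big(1-\cos\frac{2\pi l}{n}\Big).$$
As $n\to\infty$, this converges to
$$\int_0^1(1-t)e^{-t}(1-\cos2\pi t)\,dt\ge\frac1{2e}>0.183.\qquad∎$$

### D.4 Reduction to Federated Learning

Identify $\mathbb R^{4n}$ with pairs $(u,v)\in\mathbb C^n\times\mathbb C^n$. Let $\operatorname{hub}(t)=t^2$ for $0\le t\le20$, and $\operatorname{hub}(t)=40t-400$ for $t>20$. Define
$$\begin{aligned}
q_1(u,v)&=\operatorname{hub}(n\|Au-v\|)+\tfrac12\operatorname{hub}(\|u\|)-\sqrt n\operatorname{Re}u_1,\\
q_2(u,v)&=\operatorname{hub}(n\|Bv-u\|).
\end{aligned}$$
These functions are convex. Their gradients are bounded by $Cn$ and are $Cn^2$-Lipschitz.

Set $f_m(w)=c_0n^{-p-1/2}q_m(20w)$ for $m=1,2$, and $f_m=0$ otherwise. For a small constant $c_0$, all gradients have norm at most $(4n)^{1/2-p}$. They are supported on $4n$ fixed coordinates, so Assumption 2 holds. They are also $1$-Lipschitz, because $p>3/2$.

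**The optimal value.** Let $q=q_1+q_2$, and first replace $\operatorname{hub}(t)$ by $t^2$. The best $v$ is $(Au+B^*u)/2$, which leaves
$$\tfrac12\|u\|^2+\tfrac12n^2\|(W-I)u\|^2-\sqrt n\operatorname{Re}u_1.$$
The minimum of this expression is $-Z/2$. At the minimizer,
$$\|u\|^2+n^2\|(W-I)u\|^2=Z,\qquad \|v\|\le\|u\|.$$
If $Z\le200$, this point has norm at most $20$, and all arguments of $\operatorname{hub}$ are below $20$. It then also minimizes $q$. So the minimum of $q$ on the ball of radius $20$ equals $-Z/2$ whenever $Z\le200$.

**The test.** Take $n=\lfloor c_1\varepsilon^{-2/(2p+1)}\rfloor$. For small $c_1$, we have $4n\le d$ and $M\varepsilon n^{p+1/2}/c_0\le0.01$. An $\varepsilon$-accurate protocol then minimizes $q$ on that ball with expected error at most $0.01$, on every input.

After training, the server broadcasts $\hat w$. By Lemma 1, another $O(\log^2n)$ channel uses give $q(20\hat w)$ to precision $1/n$, with failure probability $1/n$. Let $\hat Z$ be the resulting estimate of $-2q(20\hat w)$, clipped to $[0,200]$. By Lemma 7, for every $\theta$,
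$$\mathbb E_\theta|\hat Z-Z|\le0.02+\mathbb E_\theta[Z\mathbf 1_{Z>200}]+o(1)\le0.04+o(1).$$
For large $n$, it follows that $\mathbb E_{2\pi/n}\hat Z-\mathbb E_0\hat Z>0.1$.

The output $\varphi=\hat Z/200$ thus separates the two laws by more than $1/2000$. If the training protocol has $N$ channel uses, Lemma 6 gives $N+O(\log^2n)>cn^2$. Therefore $N\ge c'\varepsilon^{-4/(2p+1)}$. ∎
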